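# The Critical Update Fraction of Coordinate-Descent Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**—In coordinate-descent diffusion, each agent evaluates an independent random fraction $\tau$ of its gradient entries and then averages with its neighbors. The existing small-step analysis finds that convergence slows by the factor $1/\tau$, so no computation is saved. For quadratic risks on any fixed network, this work determines, up to constant factors, the smallest $\tau$ at which a proportionally enlarged step-size retains the full-gradient rate. Let $R$ be the ratio of the global to the coordinate-wise smoothness constant. For condition numbers $2R\le\kappa\le e^R$ the critical fraction is $(\log\kappa)^\gamma/R$, and its order is also found for all larger $\kappa$. The exponent $\gamma\in[0,1)$ is given by an explicit angle of the combination matrix and vanishes exactly under detailed balance. In this range, every network therefore keeps the $R$-fold saving of coordinate descent up to a sublogarithmic factor. Yet any violation of detailed balance lets cooperation destabilize agents that are stable alone. For general convex risks, the saving can disappear.

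## I. Introduction and Related Work

Let $N$ agents on a strongly connected graph hold convex risks $J_k(w)$, $w\in\mathbb R^M$, with a common minimizer $w^o$. In the strategy of Wang, Zhang, Ying and Sayed [1], agent $k$ runs

$$
\psi_{k,i}=w_{k,i-1}-\mu\,\Gamma_{k,i}\nabla J_k(w_{k,i-1}),\qquad w_{k,i}=\sum_{\ell}a_{\ell k}\psi_{\ell,i}. \tag{1}
$$

Here $A=[a_{\ell k}]$ is left-stochastic, and the diagonal 0/1 matrix $\Gamma_{k,i}$ retains each gradient entry with probability $\tau$. For sufficiently small $\mu$, it is shown in [1] that (1) is stable and needs $1/\tau$ times as many iterations as full-gradient diffusion. The total work is thus redistributed but not reduced.

A single agent gains from coordinate descent because it can take larger steps. If $L$ and $L_c$ are the global and coordinate-wise smoothness constants, it may use $\mu$ of order $1/L_c$ in place of $1/L$. This saves a factor $R=L/L_c$, which can be as large as $M$.

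Does the saving survive cooperation? Full-gradient diffusion is stable on every topology because all agents contract in the same norm [2], [3]. At coordinate-wise step-sizes, each agent contracts in the norm of its own Hessian, and averaging does not respect these norms.

We answer the question for quadratic risks with condition number $\kappa$. Take $\mu$ proportional to $1/(\tau L)$, so that the mean dynamics is that of full-gradient diffusion. We prove that the smallest fraction guaranteeing mean-square stability has order

$$
\frac{\Lambda^\gamma}{R},\qquad \Lambda\triangleq R\log\Big(1+\min\Big\{R,\frac{\log\kappa}{R}\Big\}\Big), \tag{2}
$$

with $\gamma$ defined in (15). A constant multiple of this fraction already gives the full-gradient rate. Note that $\Lambda$ has order $\log\kappa$ when $\kappa\le e^R$.

### A. Relation to Coordinate-Descent and Sparsified Methods

Coordinate-wise step-sizes for one cost function are studied in [4]–[6]. With a central server, Mishchenko, Hanzely and Richtárik [7] show that independent masks retain the full-gradient rate for $\tau$ of order $1/N$. This bound does not improve with $R$. Safaryan, Hanzely and Richtárik [8] obtain gains from both $N$ and the diagonals of the smoothness matrices. They also use a server, and they modify the method by applying matrix square roots before and after the mask. Our results concern the unmodified strategy (1), cover every topology, and include matching lower bounds.

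### B. Relation to Robust Control and Operator Theory

Lemma 2 is a version of the mean-square small-gain test [9]. When $\tau\mu L=1$, our angle is the essential phase of the graph Laplacian studied by Qiu, Wang, Mao and Chen [10].

The instability is a finite-dimensional relative of McIntosh's counterexample to Kato's square root problem [11]. Our construction borrows the use of geometric scales from that tradition and uses a Fisher–Hartwig Toeplitz symbol. Related logarithmic losses for sectorial operators appear in [12]. The upper bound adapts the Phragmén–Lindelöf method behind the Keldysh–Lidskii completeness theorems [13, Ch. V], followed by Marcinkiewicz's interpolation argument.

*Notation:* We write $\jmath=\sqrt{-1}$ and $X_{\sf s}=(X+X^*)/2$, and $\mathrm{diag}\{X\}$ is the diagonal part of $X$. Singular values $s_j(X)$ are in decreasing order, $\|X\|_b$ is their $\ell_b$ norm, and $\|X\|=\|X\|_\infty$. Matrix inequalities are in the semidefinite order. An $N\times N$ matrix acts on $\mathbb R^{NM}$ through its Kronecker product with $I_M$. Positive constants $c,C$, and those in $O(\cdot)$, may change between occurrences and **depend only on $A$ and the number $h$ in (4)**.

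## II. Data Model and Assumptions

**Assumption 1 (Masks).** The diagonal entries of the $\Gamma_{k,i}$ are Bernoulli with mean $\tau\in(0,1]$, independently across coordinates, agents and time. □

**Assumption 2 (Combination matrix).** $A$ is left-stochastic and primitive. Its Perron vector $p$ satisfies $Ap=p$ and $\sum_kp_k=1$. □

**Assumption 3 (Risks).** The risks are $J_k(w)=\frac12(w-w^o)^{\sf T}H_k(w-w^o)$, in any dimension $M$, with

$$
0\le H_k\le LI,\qquad H_k(j,j)\le L_c=\frac LR,\qquad \sum_kp_kH_k\ge\frac L\kappa I, \tag{3}
$$

where $R\ge1$ and $\kappa\ge2R$. □

Conditions (3) already force $\kappa\ge R$. We parametrize the step-size by

$$
h\triangleq\tau\mu L\in(0,2),\qquad \omega\triangleq(1-\tau)/\tau . \tag{4}
$$

This interval is the whole stability range of the full-gradient method.

The resulting recursion is the homogeneous part of the long-term model from which [1] derives its convergence rate. Zero-mean gradient noise of bounded conditional covariance, independent of the masks, only adds a bounded forcing term to (6) below. Noise that grows with the error is not treated here.

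## III. Main Results: Stability and Convergence Rate

Let $u=\mathrm{col}\{\sqrt{p_k}\}$, $U=u\otimes I_M$ and $x_i=\mathrm{col}\{u_k(w_{k,i}-w^o)\}$. Define

$$
W(k,\ell)=\frac{u_k a_{\ell k}}{u_\ell},\quad \mathcal H=\frac hL\,\mathrm{blockdiag}\{H_k\},\quad S=\mathcal H^{1/2},\quad B=W(I-\mathcal H). \tag{5}
$$

Then $Wu=W^{\sf T}u=u$, and Jensen's inequality gives $\|W\|\le1$. By primitivity, $W_0=W-uu^{\sf T}$ has spectral radius $\rho(W_0)<1$.

**Lemma 1 (Network error dynamics).** The second moments satisfy $\mathbb E\,x_ix_i^{\sf T}=\mathcal F(\mathbb E\,x_{i-1}x_{i-1}^{\sf T})$, where

$$
\mathcal F(P)=BPB^{\sf T}+\omega\,W\,\mathrm{diag}\{\mathcal HP\mathcal H\}\,W^{\sf T}. \tag{6}
$$

Moreover, for some $\alpha=e^{-c/\kappa}\ge1/2$,

$$
\|B^t\|^2\le2\alpha^{2t},\qquad t\ge0. \tag{7}
$$

*Proof:* See Appendix A. □

The network is mean-square stable if and only if $\rho(\mathcal F)<1$, and $\rho(\mathcal F)$ is its convergence rate. The masks inject noise whose variance depends on the current gradients. To follow this feedback loop, define for $D\ge0$

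$$
\mathcal P(D)=\sum_{t\ge0}B^tWDW^{\sf T}(B^t)^{\sf T},\quad \mathcal Y(D)=S\mathcal P(D)S,\quad \mathcal K(D)=\mathrm{diag}\{S\mathcal Y(D)S\}. \tag{8}
$$

Each column $a$ of $S$ has $\|a\|^2\le h/R$. Jensen's inequality gives $(a^{\sf T}\mathcal Ya)^b\le\|a\|^{2b-2}a^{\sf T}\mathcal Y^ba$. Summing over the columns, we get

$$
\|\mathcal K(D)\|_b\le hR^{1/b-1}\|\mathcal Y(D)\|_b,\qquad 1\le b\le\infty. \tag{9}
$$

**Lemma 2 (Loop gain).**

a) Suppose that, for some $b\in[1,\infty]$, $\|\mathcal K(D)\|_b\le\beta\|D\|_b$ for all $D\ge0$. Then $\rho(\mathcal F)<1$ if $\omega\beta<1$, and $\rho(\mathcal F)\le\alpha$ if $\omega\beta<1/10$.

b) If $\omega\mathcal K(D)\ge2D$ for some nonzero diagonal $D\ge0$, then $\rho(\mathcal F)>1$.

*Proof:* See Appendix A. □

We say that $A$ satisfies *detailed balance* if $p_ka_{\ell k}=p_\ell a_{k\ell}$ for all $k,\ell$. Equivalently, $W$ is symmetric.

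**Theorem 1 (Stability under detailed balance).** Let Assumptions 1–3 and detailed balance hold. Set $\sigma=1$ if $A$ has no negative eigenvalue, and $\sigma=2$ otherwise. Then

$$
\mathcal Y(I)\le\frac{\sigma}{2-h}I, \tag{10}
$$

and the network is mean-square stable whenever

$$
\mu\big(\tau L+\sigma(1-\tau)L_c\big)<2. \tag{11}
$$

For $\sigma=1$, the bound $2$ cannot be increased.

*Proof:* See Appendix B. □

With $\sigma=1$, (11) is the familiar single-agent condition [6]. It involves neither $N$, the spectral gap, nor any similarity between the Hessians.

For general $A$ and $0<|\varphi|\le\pi$, put $E(\varphi)=(e^{\jmath\varphi}I-W)^{-1}W$. Since $2E+I=(e^{\jmath\varphi}I-W)^{-1}(e^{\jmath\varphi}I+W)$ and $\|W\|\le1$, we have $E_{\sf s}\ge-I/2$. Splitting $W=uu^{\sf T}+W_0$ gives

$$
E(\varphi)=\frac{uu^{\sf T}}{\jmath\varphi}+E_0+O(|\varphi|), \tag{12}
$$

$$
E_0\triangleq(I-W_0)^{-1}W_0-\tfrac12uu^{\sf T}. \tag{13}
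$$

The first term in (12) is skew-Hermitian, so $(E_0)_{\sf s}\ge-I/2$. Hence

$$
Z\triangleq h^{-1}I+E_0\qquad\text{satisfies}\qquad Z_{\sf s}\ge(h^{-1}-\tfrac12)I>0. \tag{14}
$$

The *network angle* and its exponent are

$$
\theta\triangleq\max_{0\ne z\in\mathbb C^N}|\arg z^*Zz|<\frac\pi2,\qquad \gamma\triangleq\frac{2\theta}{\pi}. \tag{15}
$$

We have $\gamma=0$ exactly when $Z$ is symmetric, that is, exactly under detailed balance.

**Theorem 2 (Critical update fraction).** Let Assumptions 1 and 2 hold, fix $h\in(0,2)$, and use $\mu=h/(\tau L)$. There are constants $c,C>0$ such that, for all $R\ge1$ and $\kappa\ge2R$:

a) If $\tau\ge C\Lambda^\gamma/R$, then $\rho(\mathcal F)\le e^{-c/\kappa}$ for all risks satisfying Assumption 3.

b) There are risks satisfying Assumption 3, with every $H_k\ge(L/\kappa)I$, for which $\rho(\mathcal F)>1$ whenever $\tau\le c\Lambda^\gamma/R$.

*Proof:* See Appendices C and D. □

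## IV. Implications and Useful Cases

### A. Computational Complexity

For $H_k=(L/\kappa)I$, full-gradient diffusion has rate $(1-h/\kappa)^2$. In the worst case it therefore needs order $\kappa$ iterations, and $M\kappa$ partial derivatives per agent, for each constant-factor reduction of the error.

By Theorem 2, strategy (1) asymptotically needs $O(\kappa)$ iterations as well, but only

$$
O\big(M\kappa(\log\kappa)^\gamma/R\big)
$$

partial derivatives on average. The order of the communication cost is unchanged. Under detailed balance, the saving is the full factor $R$.

This conclusion concerns step-sizes limited by stability. When gradient noise forces $\mu$ to be small, the accounting in [1] applies.

### B. Choice of Combination Weights

**Corollary 1 (Characterization of detailed balance).** Fix $A$ and $h$. There is an $\eta>0$ such that $\mu L_c\le\eta$ guarantees mean-square stability under Assumption 3, for all $R$ and $\kappa$, if and only if $A$ satisfies detailed balance. Otherwise, there are unstable networks in which every agent, run alone with the same $\mu$ and $\tau$, is stable.

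*Proof:* Under detailed balance, take $\eta=1-h/2$ in (11). Otherwise $\gamma>0$, and Theorem 2b) gives instability at $\mu L_c=h/(c\Lambda^\gamma)$, which tends to zero as $\Lambda\to\infty$. Each agent alone is then stable by Theorem 1 with $N=1$. □

The Metropolis and averaging rules on undirected graphs satisfy detailed balance. Double stochasticity is not sufficient, as the next case shows.

**Corollary 2 (Directed rings).** If $a_{kk}=a_{k-1,k}=1/2$ on a ring of $N\ge3$ agents, then $\tan\theta=h\cot(\pi/N)$. For $h=1$ this gives $\gamma=1-2/N$.

*Proof:* The matrix $Z$ is normal, with eigenvalues $h^{-1}-\frac12$ and $h^{-1}+\jmath\cot(\pi j/N)$ for $1\le j<N$. □

Thus, with $h=1$ and $\kappa\le e^R$, a ring of three agents loses a factor of order $(\log\kappa)^{1/3}$. If $\kappa$ is unrestricted, the critical fraction of the $N$-ring is $R^{-2/N}$ up to a logarithm, compared with $R^{-1}$ under symmetric weights.

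### C. Non-Quadratic Risks

**Theorem 3 (No saving for general convex risks).** Let Assumptions 1 and 2 hold with $N\ge2$. There is a $\tau_0>0$, depending only on $A$ and $h$, with the following property. For every $M\ge2$, there are convex risks with a common minimizer, a strongly convex aggregate, and gradient Lipschitz constants $L=1$ and $L_c\le2/M$, such that $\mathbb E\|x_i\|^2\to\infty$ whenever $\tau\le\tau_0$ and all agents start at the same point other than $w^o$.

*Proof:* See Appendix E. □

These risks are neither twice differentiable nor individually strongly convex. They show that smoothness constants alone cannot yield Theorem 1 or Theorem 2a).

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* With $\Gamma_i=\mathrm{blockdiag}\{\Gamma_{k,i}\}$, we have $x_i=W(I-\tau^{-1}\Gamma_i\mathcal H)x_{i-1}$. Relation (6) follows from $\tau^{-2}\mathbb E\,\Gamma_iX\Gamma_i=X+\omega\,\mathrm{diag}\{X\}$.

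Now let $v_t=B^tv_0$. Then

$$
\|v_{t+1}\|^2\le\|v_t\|^2-(2-h)\|Sv_t\|^2,
$$

so $\sum_t\|Sv_t\|^2\le C\|v_0\|^2$. The disagreement $\check v_t=(I-UU^{\sf T})v_t$ obeys $\check v_{t+1}=W_0(\check v_t-\mathcal Hv_t)$. Since $\sum_t\|W_0^t\|<\infty$, Young's convolution inequality gives $\sum_t\|\check v_t\|^2\le C\|v_0\|^2$. By (3),

$$
\frac h\kappa\|U^{\sf T}v_t\|^2\le\|SUU^{\sf T}v_t\|^2\le2\|Sv_t\|^2+2h\|\check v_t\|^2.
$$

Hence $\sum_t\|v_t\|^2\le C\kappa\|v_0\|^2$. As $\|v_t\|$ is nonincreasing, $\|B^{t_0}\|^2\le1/2$ for some $t_0\le C\kappa$. This proves (7).

*Lemma 2a).* The map $\mathcal F$ preserves the semidefinite cone. By the Perron–Frobenius theorem for cones, $\mathcal F(P)=\rho P$ for some nonzero $P\ge0$, where $\rho=\rho(\mathcal F)$. Suppose $\rho>\alpha$ and put $D=\mathrm{diag}\{\mathcal HP\mathcal H\}$. By (7),

$$
P=\frac\omega\rho\sum_t\rho^{-t}B^tWDW^{\sf T}(B^t)^{\sf T},\qquad \|P\|_b\le\frac{2\omega\|D\|_b}{\alpha(1-\alpha)}.
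$$

In particular $D\ne0$. If $\rho\ge1$, then $D\le\omega\mathcal K(D)$, so $\omega\beta\ge1$. If $\rho<1$, then $P=\mathcal P(D')$ with

$$
D'=\frac\omega\rho D+\Big(\frac1\rho-1\Big)(I-\mathcal H)P(I-\mathcal H)\ge0.
$$

Here $\|D'\|_b\le\omega(\alpha^{-1}+2\alpha^{-2})\|D\|_b\le10\omega\|D\|_b$. Since $D=\mathcal K(D')$, we get $10\omega\beta\ge1$.

*Lemma 2b).* Let $P=\sum_t\varrho^{-t}B^tWDW^{\sf T}(B^t)^{\sf T}$. For $\varrho>1$ close to one, continuity gives $\omega\,\mathrm{diag}\{\mathcal HP\mathcal H\}\ge\varrho D$. Then $P\ne0$ and $\mathcal F(P)\ge\varrho P$, so $\rho(\mathcal F)\ge\varrho$.

## Appendix B: Proof of Theorem 1

Write $\mathcal T=I-\mathcal H$, so that $I-\mathcal T^2\ge(2-h)\mathcal H$. The matrices $B_t=B^tW$ are symmetric, and $\mathcal P(I)=\sum_tB_t^2$.

Suppose first that $W\ge0$, and put $K=W^{1/2}\mathcal TW^{1/2}$. Then $\rho(K)=\rho(B)<1$ and $B_t=W^{1/2}K^tW^{1/2}$. Using $W\le I$,

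$$
\mathcal P(I)\le W^{1/2}(I-K^2)^{-1}W^{1/2},
$$

$$
I-K^2\ge W^{1/2}(I-\mathcal T^2)W^{1/2}\ge(2-h)W^{1/2}S^2W^{1/2}.
$$

Thus $\|SW^{1/2}(I-K^2)^{-1/2}\|^2\le1/(2-h)$, which gives (10) with $\sigma=1$.

For general symmetric $W$, use the three relations

$$
I\le\mathcal T+\frac{I-\mathcal T^2}{2-h},\qquad B_t\mathcal TB_t=B_{2t+1},\qquad B_t\mathcal T^2B_t\ge B_{t+1}^2.
$$

Telescoping yields

$$
\mathcal P(I)\le\sum_{t\text{ odd}}B_t+\frac{I}{2-h}.
$$

For real $|\varrho|<1$, the symmetric matrix $E'=(I-\varrho W)^{-1}\varrho W$ is at least $-I/2$. Therefore $I+SE'S>0$, and

$$
\sum_t\varrho^{t+1}SB_tS=I-(I+SE'S)^{-1}\le I.
$$

Average this over $\pm\varrho$ and let $\varrho\to1$, obtaining $\sum_{t\text{ odd}}SB_tS\le I$. Hence $\mathcal Y(I)\le(1+\frac h{2-h})I$, which is (10) with $\sigma=2$.

By (9) and monotonicity of $\mathcal Y$, Lemma 2a) applies with $b=\infty$ and $\beta=\sigma h/((2-h)R)$. The inequality $\omega\beta<1$ is exactly (11).

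For sharpness, take an integer $R=M$, $H_k=L\mathbf 1\mathbf 1^{\sf T}/R$ and $A=I$. Each iteration multiplies the mean square of $\mathbf 1^{\sf T}(w_{k,i}-w^o)$ by $(1-h)^2+\omega h^2/R$. This exceeds one when $\mu(\tau L+(1-\tau)L_c)>2$. By continuity, instability persists for $A=(1-\eta)I+\eta\mathbf 1\mathbf 1^{\sf T}/N$ and Hessians $(1-\eta)H_k+\eta L_cI$ with small $\eta>0$. These satisfy all the hypotheses.

## Appendix C: Proof of Theorem 2a)

By Lemma 2a) and $\omega\le1/\tau$, it suffices to obtain $\beta\le C\Lambda^\gamma/R$ for some $b$. For $\gamma=0$ this follows from (9) and (10). Assume $\gamma>0$ and put $q=1/\gamma$.

Call $T$ *sectorial* if all values $z^*Tz$ lie in the closed sector $\mathcal S=\{|\arg\lambda|\le\theta\}$. This property is preserved by sums, congruences, adjoints and inverses. It implies $\|(T-\lambda I)^{-1}\|\le1/\mathrm{dist}(\lambda,\mathcal S)$.

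### 1) Reduction to one sectorial system

Define

$$
F=I+SE_0S,\qquad Q=F^{-1}SU,\qquad G=U^{\sf T}SQ=Q^{\sf T}F^{\sf T}Q.
$$

The matrix $F=(I-\mathcal H/h)+SZS$ is sectorial, with $F_{\sf s}\ge(1-h/2)I$ and $\|F\|\le C$. Hence $G$ is sectorial, $\|G\|+\|Q\|\le C$, and

$$
G_{\sf s}\ge cQ^{\sf T}Q,\qquad Q^{\sf T}Q\ge\|F\|^{-2}U^{\sf T}\mathcal HU\ge(c/\kappa)I. \tag{16}
$$

Let $X(D)=\int_0^\infty e^{-tG}U^{\sf T}DUe^{-tG^{\sf T}}dt$. It is the unique solution of

$$
GX+XG^{\sf T}=U^{\sf T}DU. \tag{17}
$$

Put $\mathcal Y_0(D)=QX(D)Q^{\sf T}$.

**Lemma 3 (Reduced model).** For each $D\ge0$ there is a matrix $\mathcal R\ge0$, with $\|\mathcal R\|_b\le C\|D\|_b$ for all $b\in[1,\infty]$, such that

$$
\mathcal Y(D)\le2\mathcal Y_0(D)+2\mathcal R,\qquad \mathcal Y_0(D)\le2\mathcal Y(D)+2\mathcal R.
$$

*Proof:* Parseval's identity gives $\mathcal Y(D)=\frac1{2\pi}\int_{-\pi}^{\pi}\Theta D\Theta^*d\varphi$, where

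$$
\Theta=S(e^{\jmath\varphi}I-B)^{-1}W=(I+SES)^{-1}SE.
$$

Let $\tilde E=UU^{\sf T}/(\jmath\varphi)+E_0$. Both $I+SES$ and $I+S\tilde ES$ have Hermitian part at least $(1-h/2)I$. Their inverses are therefore bounded and, by (12), differ by $O(|\varphi|)$. It follows that $\Theta=\Theta_0+O(1)$, where

$$
\Theta_0=(I+S\tilde ES)^{-1}\frac{SUU^{\sf T}}{\jmath\varphi}=Q(\jmath\varphi I+G)^{-1}U^{\sf T}.
$$

The last equality is checked by multiplying by $I+S\tilde ES=F+SUU^{\sf T}S/(\jmath\varphi)$.

By Plancherel's identity, $\mathcal Y_0(D)=\frac1{2\pi}\int_{\mathbb R}\Theta_0D\Theta_0^*d\varphi$. Sectoriality gives $\|\Theta_0\|\le C/|\varphi|$. Extend $\Theta$ by zero and set $\Xi=\Theta-\Theta_0$, so that $\int_{\mathbb R}\|\Xi\|^2\le C$. The matrix $\mathcal R=\frac1{2\pi}\int_{\mathbb R}\Xi D\Xi^*d\varphi$ has the stated properties. □

### 2) Singular values of sectorial matrices

**Lemma 4 (Sector bounds).** Let $T$ be invertible and sectorial, with eigenvalues $\lambda=(\lambda_l)$. Then:

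a) $s_j(T)\le Cj^{-\gamma}\|\lambda\|_q$.

b) If $\|T^t\|\le\chi$ for all $t\ge0$, then $\|T\|\le C(2+\log\chi)^\gamma$.

*Proof:* For $r>0$, let $\mathcal S_r=\{z:|\arg(z+r)|<\theta\}$. On its boundary,

$$
\|(T^{-1}-zI)^{-1}\|\le1/(r\sin\theta). \tag{18}
$$

a) Let $V_1,V_2$ contain the first $j$ left and right singular vectors of $T$, and put

$$
f(z)=\det\big(V_1^*(T^{-1}-zI)^{-1}V_2\big).
$$

Then $f(0)=s_1\cdots s_j$ and $f(\infty)=0$. By the Schur complement formula, $f(z)\det(T^{-1}-zI)$ is a polynomial.

The map $\zeta(z)=(1+z/r)^q$ sends $\mathcal S_r$ conformally onto the right half-plane. With $\zeta_l=\zeta(1/\lambda_l)$, the product $\prod_l(\zeta-\zeta_l)/(\zeta+\bar\zeta_l)$ cancels the poles of $f$ and has modulus one on the boundary. The maximum principle and (18) give

$$
s_j^j\le(r\sin\theta)^{-j}\prod_l\Big(1+\frac2{|\zeta_l|-1}\Big).
$$

Since $1/\lambda_l\in\mathcal S$ and $q\ge1$, we have $|\zeta_l|\ge1+(\cos\theta/(r|\lambda_l|))^q$. Choose $r=j^\gamma\cos\theta/\|\lambda\|_q$. The product is then at most $e^{2j}$, which proves a).

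b) Take $j=1$. The Neumann series shows that $f$ is analytic and bounded by $2\chi$ on $|z|\le1/2$. Choose $4r=(2+\log\chi)^{-\gamma}$ and consider $\mathcal S_r\cap\{|z+r|<1/4\}$, which lies in that disc.

The map $z\mapsto(4(z+r))^q$ sends this region onto the right half of the unit disc. Seen from $z=0$, its circular boundary therefore has harmonic measure

$$
\frac4\pi\arctan\big((4r)^q\big)\le\frac2{2+\log\chi}.
$$

Subharmonicity of $\log|f|$ and (18) give $\|T\|=|f(0)|\le e^2/(r\sin\theta)$. □

### 3) Bounds on the reduced model

We claim that, for $D\ge0$,

$$
\|\mathcal Y_0(D)\|_1\le C\|D\|_1, \tag{19}
$$

$$
s_j(\mathcal Y_0(D))\le Cj^{-\gamma}\|D\|_q, \tag{20}
$$

$$
\|\mathcal Y_0(D)\|\le C(\log\kappa)^\gamma\|D\|. \tag{21}
$$

By continuity assume $D>0$. Put $X=X(D)$ and $T=X^{1/2}GX^{1/2}$. This matrix is sectorial and similar to $GX$.

The nonzero eigenvalues of $\mathcal Y_0(D)$ are those of $X^{1/2}Q^{\sf T}QX^{1/2}$, which is at most $CT_{\sf s}$ by (16). By the Fan–Hoffman inequality, the $j$-th largest eigenvalue of $T_{\sf s}$ is at most $s_j(T)$. Also, $(GX)_{\sf s}=\frac12U^{\sf T}DU$ by (17), so taking traces proves (19).

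In a Schur basis for $GX$, the numbers $\mathrm{Re}\,\lambda_l(T)$ are the diagonal entries of $\frac12U^{\sf T}DU$. Hence $\|\lambda\|_q\le\|D\|_q/(2\cos\theta)$, and Lemma 4a) proves (20).

For (21), monotonicity lets us take $D=I$. Then $GX$ is $I/2$ plus a skew-symmetric matrix, so it is normal. Its eigenvalues lie in $\mathcal S$, whence $\|GX\|\le1/(2\cos\theta)$. The integral for $X$ and (16) give $cI\le X\le C\kappa I$. Therefore $\|(2\cos\theta\,T)^t\|\le C\sqrt\kappa$ for all $t$, and Lemma 4b) applies.

### 4) Interpolation

Let $d_j$ be the eigenvalues of $D$, and let $\mathsf n(y)$ count the eigenvalues of $\mathcal Y_0(D)$ above $y$. We split $D$ spectrally into two parts and use Weyl's inequality. Splitting at $cy/(\log\kappa)^\gamma$ and applying (20) and (21) gives

$$
\mathsf n(y)\le Cy^{-q}\sum_{d_j>cy/(\log\kappa)^\gamma}d_j^q.
$$

Splitting at $y$ and applying (19) and (20) gives

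$$
\mathsf n(y)\le Cy^{-1}\sum_{d_j>y}d_j+Cy^{-q}\sum_{d_j\le y}d_j^q.
$$

Insert these into $\|\mathcal Y_0(D)\|_b^b=b\int_0^\infty y^{b-1}\mathsf n(y)\,dy$. By Lemma 3 and (9), we may take

$$
\beta=CR^{1/b-1}\times\begin{cases}(\log\kappa)^\gamma,&b=\infty,\\ (b-q)^{-1/b}(\log\kappa)^{\gamma-1/b},&q<b\le2q,\\ (q-b)^{-1/b},&2/(1+\gamma)\le b<q.\end{cases}
$$

Let $a=(\log\kappa)/R$, and choose $b$ as follows.

- If $a\le1$, take $b=\infty$.
- If $1<a\le R$, take $1/b=\gamma-\gamma/(2\log(ea))$. Then $\beta\le CR^{\gamma-1}(\log(ea))^\gamma$.
- If $a>R$, take $1/b=\gamma+(1-\gamma)/(2\log(eR))$. Then $\beta\le CR^{\gamma-1}(\log(eR))^\gamma$.

In each case $\beta\le C\Lambda^\gamma/R$, as required.

## Appendix D: Proof of Theorem 2b)

Since $\gamma<1$, the ratio $\Lambda^\gamma/R$ is bounded. For small $c$, the hypothesis on $\tau$ therefore gives $\omega\ge1/(2\tau)$. By Lemma 2b), it suffices to construct risks and a nonzero diagonal $D\ge0$ with

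$$
\mathcal K(D)\ge c\,\frac{\Lambda^\gamma}{R}\,D. \tag{22}
$$

For $H_k=L_cI$ we have $\mathcal P(I)\ge RUU^{\sf T}/(2h)$, so $\mathcal K(I)\ge(c/R)I$. This settles $\gamma=0$ and bounded $\Lambda$. Assume from now on that $\gamma>0$ and that $\Lambda$ exceeds a large constant. The same then holds for $\log\kappa\ge\Lambda$.

Each agent will see a slightly tilted copy of one common subspace. The tilts create slow modes, through which noise returns, amplified, to the coordinates where it entered.

### 1) Parameters

Let $m\in[8R,16R)$ be a power of two, and put $\bar n=(\log_2\kappa)/12$ and $\varepsilon=\kappa^{-1/3}$.

- If $\bar n\le8R$, set $\nu=1$ and $n_1=\lfloor\bar n/4\rfloor$.
- Otherwise, set $\nu=\lfloor\log_8\min\{\bar n/R,8R\}\rfloor$ and $n_1=\lfloor2^\nu R\rfloor$.

With $n=(4^\nu-1)n_1$, both choices satisfy

$$
n\le\bar n,\qquad 2^{\nu+1}\le m,\qquad \min\{n_1,\nu R\}\ge c\Lambda,\qquad 4^\nu\le C\Lambda^{2/3}. \tag{23}
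$$

In particular, $\varepsilon4^n\le\kappa^{-1/6}$.

### 2) A sectorial matrix with a large symmetric part

Let $\mathsf J_r$ be the $r\times r$ lower shift matrix. For $z\in\mathbb C^r$,

$$
z^*(I-\mathsf J_r)^{-\gamma}z=\frac1{2\pi}\int_{-\pi}^{\pi}(1-e^{\jmath\varphi})^{-\gamma}\Big|\sum_tz_te^{\jmath t\varphi}\Big|^2d\varphi.
$$

The symbol lies in $\mathcal S$ and has real part at least $|\varphi|^{-\gamma}\cos\theta$. So $(I-\mathsf J_r)^{-\gamma}$ is sectorial.

For $j\le r$, let $z$ be constant on each of $j$ consecutive runs of length $s=\lfloor r/j\rfloor$, and zero elsewhere. On $|\varphi|\le\pi/s$ we have $|\sum_{t=0}^{s-1}e^{\jmath t\varphi}|\ge2s/\pi$. This interval thus carries at least the fraction $4/\pi^2$ of $\|z\|^2$. By the min–max principle, the $j$-th largest eigenvalue of the symmetric part is at least $c(r/j)^\gamma$.

Define the $n\times n$ matrices

$$
T=\bigoplus_r r^{-\gamma}(I-\mathsf J_r)^{-\gamma},\qquad \Delta=\bigoplus_r r^{-\gamma}I_r,\qquad \Omega=\mathrm{diag}\{2^{-1},\dots,2^{-n}\},
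$$

where $r=n_1,2n_1,\dots,2^{2\nu-1}n_1$ in this order. From the $\nu$ largest blocks, the eigenvalues $y_1\ge y_2\ge\cdots$ of $T_{\sf s}$ satisfy

$$
y_j\ge c\lceil j/\nu\rceil^{-\gamma},\qquad j\le2^\nu n_1. \tag{24}
$$

Conjugation by $\Omega$ replaces each $\mathsf J_r$ by $\mathsf J_r/2$, and $\|(I-\mathsf J_r/2)^{-\gamma}\|\le2$. Therefore

$$
(\Omega T\Omega^{-1})_{\sf s}\le2\Delta,\qquad \|\Omega T\Omega\|\le1. \tag{25}
$$

### 3) Realizing $T$ on the network

Both $Z$ and $Z^{\sf T}$ act on $u$ as the same positive scalar, so a maximizer in (15) is orthogonal to $u$. After scaling and possibly conjugating it, we obtain $\zeta\in\mathbb C^N$ with $u^{\sf T}\zeta=0$ and $\zeta^*Z^{\sf T}\zeta=e^{\jmath\theta}$.

Sectoriality of $T$ gives

$$
\Sigma\triangleq\frac{e^{\jmath\theta}T-e^{-\jmath\theta}T^{\sf T}}{2\jmath\sin2\theta}\ge0.
$$

Let $Y_\ell\in\mathbb R^{2n\times n}$ stack the entrywise real and imaginary parts of $\sqrt2\,\zeta_\ell\Sigma^{1/2}$, and let $Y=\mathrm{col}\{Y_\ell\}$. Then $Y_k^{\sf T}Y_\ell=2\,\mathrm{Re}(\bar\zeta_k\zeta_\ell\Sigma)$ entrywise, and

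$$
\sum_\ell u_\ell Y_\ell=0,\qquad Y^{\sf T}(Z^{\sf T}\otimes I_{2n})Y=T,\qquad Y_\ell^{\sf T}Y_\ell=\frac{|\zeta_\ell|^2}{\cos\theta}T_{\sf s}. \tag{26}
$$

Fix an agent $k$ with $\zeta_k\ne0$. Multiplying all $Y_\ell$ on the left by one orthogonal matrix preserves (26). We may therefore assume that row $j$ of $Y_k$ has squared norm $|\zeta_k|^2y_j/\cos\theta$ for $j\le n$.

By (14), (25) and (26), $\|Y\Omega\|\le C$. Hence $Y'=\mathrm{col}\{Y'_\ell\}\triangleq(Z\otimes I_{2n})Y\Omega$ is also bounded.

### 4) The Hessians

Take $M=2nm$ and divide the coordinates into $2n$ cells of size $m$. Let $\Phi=I_{2n}\otimes\mathbf 1_m/\sqrt m$.

Define $\Psi\in\mathbb R^{M\times n}$ as follows. Column $t$ is supported on cell $\lceil2t/m\rceil$, where it equals a nonconstant column of the normalized Sylvester–Hadamard matrix of order $m$. Columns sharing a cell are chosen distinct. Then $[\Phi\ \Psi]$ has orthonormal columns, and its entries have modulus at most $m^{-1/2}$. Set

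$$
V_\ell=\Phi+\frac{\varepsilon}{u_\ell}\Psi(Y'_\ell)^{\sf T},\qquad H_\ell=\frac L\kappa I+\Big(L-\frac L\kappa\Big)\Pi_\ell,
$$

where $\Pi_\ell$ is the orthogonal projection onto the range of $V_\ell$.

Since $V_\ell^{\sf T}V_\ell\ge I$, we have $\Pi_\ell\le V_\ell V_\ell^{\sf T}$. Each row of $V_\ell$ has norm at most $m^{-1/2}(1+C\varepsilon\sqrt n)\le2m^{-1/2}$. Thus $H_\ell(j,j)\le L/\kappa+4L/m\le L/R$. Also $(L/\kappa)I\le H_\ell\le LI$, so Assumption 3 holds.

### 5) The slow modes

Let $V$ and $\Pi$ be block diagonal with blocks $V_\ell$ and $\Pi_\ell$. Then

$$
\mathcal H=h\Pi+O(\varepsilon^3),\qquad V^{\sf T}ZV=Z\otimes I_{2n}+O(\varepsilon^2),\qquad V^{\sf T}U\Psi=\varepsilon Y'.
$$

The matrix $g=SQ\Psi$ solves $(I+\mathcal HE_0)g=\mathcal HU\Psi$. The inverse $(I+\mathcal HE_0)^{-1}=I-SF^{-1}SE_0$ is bounded.

Put $g_0=\varepsilon VY\Omega$. Since $\Pi g_0=g_0$ and $\Pi=V(V^{\sf T}V)^{-1}V^{\sf T}$,

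$$
(I+\mathcal HE_0)g_0-\mathcal HU\Psi=h\Pi(Zg_0-U\Psi)+O(\varepsilon^3)=O(\varepsilon^3).
$$

Hence $g=g_0+O(\varepsilon^3)$. Using (26), we obtain

$$
g=\varepsilon(I_N\otimes\Phi)Y\Omega+O(\varepsilon^2), \tag{27}
$$

$$
G\Psi=U^{\sf T}g=\varepsilon^2\Psi\Omega T\Omega+O(\varepsilon^3). \tag{28}
$$

### 6) Closing the loop

Call cell $j$ *active* if $j\le\lceil2n/m\rceil$. Let $D$ be diagonal, with value

$$
d_j=\max\{n_1,(j-1)m/4\}^{-\gamma}
$$

on active cell $j$ of agent $k$, and zero elsewhere. By (23), active cells have $j\le2^\nu n_1$. Treating $j\le\nu$ and $j>\nu$ separately in (24), and using (23), we find

$$
y_j\ge c\Lambda^\gamma d_j,\qquad d_j\ge n^{-\gamma},\qquad \|D\|\le4^{\nu\gamma}d_j\le C\Lambda^{2\gamma/3}d_j. \tag{29}
$$

The block of $T$ containing index $t$ has size at least $\max\{n_1,t/2\}$. So $\Delta(t,t)\le d_j$ when column $t$ of $\Psi$ lies in cell $j$. It follows that $U^{\sf T}DU\ge p_k\Psi\Delta\Psi^{\sf T}$.

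For $X_0=\varepsilon^{-2}\Psi\Omega^{-2}\Psi^{\sf T}$, relations (25) and (28) give

$$
GX_0+X_0G^{\sf T}\le\frac4{p_k}U^{\sf T}DU+C\kappa^{-1/6}I.
$$

The solution of a stable Lyapunov equation is monotone in its right-hand side. Therefore

$$
QX_0Q^{\sf T}\le\frac4{p_k}\mathcal Y_0(D)+C\kappa^{-1/6}\mathcal Y_0(I). \tag{30}
$$

Let $e$ be the basis vector of any coordinate in active cell $j$ of agent $k$. The range of $I_N\otimes[\Phi\ \Psi]$ is invariant under $\mathcal H$ and $E_0$ and contains the columns of $U\Psi$. It therefore contains the columns of $g$ and of the error term in (27). The projection of $e$ onto this range has squared norm at most $(n+1)/m$. Consequently,

$$
e^{\sf T}SQX_0Q^{\sf T}Se=\|\varepsilon^{-1}e^{\sf T}g\Omega^{-1}\|^2\ge\frac{cy_j-C\varepsilon^24^nn}{m}.
$$

Combine this with (30), (21), Lemma 3 and $\|Se\|^2\le h/R$, and then apply (29):

$$
\begin{aligned}
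e^{\sf T}\mathcal K(D)e&\ge\frac1R\Big(cy_j-C\kappa^{-1/6}\log\kappa-C\|D\|\Big)\\
&\ge\frac{d_j}R\Big(c\Lambda^\gamma-C-C\Lambda^{2\gamma/3}\Big).
\end{aligned}
$$

For large $\Lambda$, this proves (22).

## Appendix E: Proof of Theorem 3

Let $v=\mathbf 1/\sqrt M$ and $K=vv^{\sf T}+M^{-1/2}(I-vv^{\sf T})$. Let $\Pi_\pm$ be the projections onto the mutually polar cones $\{z:\pm v^{\sf T}z\ge\|z\|/\sqrt2\}$. Define

$$
J_\pm(w)=\tfrac12\|\Pi_\pm(Kw)\|^2.
$$

By Moreau's decomposition, these functions are convex, $\nabla J_\pm(w)=K\Pi_\pm(Kw)$, and $J_++J_-=\frac12\|Kw\|^2$. Projections are nonexpansive, $\|K\|=1$, and $K^2(j,j)\le2/M$. This gives the stated Lipschitz constants. Moreover,

$$
w^{\sf T}\nabla J_\pm(w)=\|\Pi_\pm(Kw)\|^2\le2\big(v^{\sf T}\nabla J_\pm(w)\big)^2\le2\|\nabla J_\pm(w)\|^2. \tag{31}
$$

Give $J_+$ to one agent and $J_-$ to the others. The aggregate is strongly convex, and $w^o=0$.

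Write $g_i=\mathrm{col}\{u_k\nabla J_k(w_{k,i})\}$, $\xi_i=(h/\tau)\Gamma_{i+1}g_i$, $\bar x_i=U^{\sf T}x_i$ and $\check x_i=x_i-U\bar x_i$. Then

$$
\bar x_{i+1}=\bar x_i-U^{\sf T}\xi_i,\qquad \check x_{i+1}=W_0(\check x_i-\xi_i),\qquad \check x_0=0.
$$

Put $\mathcal G_t=\sum_{i<t}\mathbb E\|g_i\|^2$. Young's inequality gives $\sum_{i<t}\mathbb E\|\check x_i\|^2\le C\mathcal G_t/\tau$. The conditional variance of $U^{\sf T}\xi_i$ is at least $c\omega\|g_i\|^2$. By (31),

$$
\bar x_i^{\sf T}U^{\sf T}g_i\le2\|g_i\|^2+\|\check x_i\|\,\|g_i\|.
$$

Expanding $\|\bar x_{i+1}\|^2$, summing, and applying the Cauchy–Schwarz inequality, we obtain

$$
\mathbb E\|\bar x_t\|^2\ge\|\bar x_0\|^2+\big(c\omega-4h-C\tau^{-1/2}\big)\mathcal G_t\ge\|\bar x_0\|^2+\mathcal G_t
$$

for all $\tau$ below a constant $\tau_0$.

If $\mathcal G_t$ were bounded, then $g_i$ and $\check x_i$ would tend to zero in mean square. So would $\sum_kp_k\nabla J_k(\bar x_i)$ and, by strong convexity, $\bar x_i$. This contradicts the last display, since $\bar x_0\ne0$. Hence $\mathcal G_t\to\infty$ and $\mathbb E\|x_t\|^2\to\infty$.
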